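# On the Capacity of Binary-Symmetric Parallel-Relay Networks with a Reliable Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source reaches a destination through $K$ parallel relays, and all $2K$ links are independent binary symmetric channels. We find the exact capacity of a class of such networks that have a *reliable core*: a set of relays whose observations can be delivered losslessly and determine each source symbol with sufficiently small error probability. Every other relay has a link whose capacity is below the entropy of its own receiver noise.

The result holds in two cases. In the first, one core relay has a sufficiently small first-hop cross-over probability, and the relays outside the core are arbitrary in number and quality. In the second, the core may instead consist of many noisy relays, and outside it there is either one relay or several with sufficiently noisy first hops. The reliability required depends on the other relays.

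In both cases compress-and-forward with binary symmetric test channels is optimal, although the relays know the codebook. The capacity is strictly below the cut-set bound and strictly above the rates of forwarding and of decoding relays. A special case is the binary symmetric primitive relay channel with a sufficiently clean direct link.

## I. Introduction

In a parallel-relay network, several relays listen to one source and report to one destination over separate links [2]. The model describes any receiver that gathers its signal from distant antennas. Its simplest noisy instance is the binary-symmetric parallel-relay (BSPR) network.

Ong, Johnson, and Kellett [1] asked which schemes achieve the capacity of the BSPR network, and when. They proved that decoding relays are optimal when the second hop is weak enough, and that forwarding relays approach one bit per network use as the number of relays grows. This leaves open the capacity of a fixed network containing relays that can neither decode the message nor deliver all that they hear. Such a relay must discard information, and a converse has to account for every way in which it could use the codebook to decide what to discard.

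Earlier work on this difficulty falls into three groups.

(a) If the relays are forbidden to know the codebook, compress-and-forward [3] is optimal [4], [5].

(b) Capacities below the cut-set bound are known for channels with special structure. Either one relay observes the source without noise [6], or a state is shared between parts of the network [7]–[9].

(c) For independent noises and unrestricted relays, the cut-set bound has been improved for the primitive relay channel [10]–[12] and for two parallel relays [13], [14]. The closest result to ours is the bound of El Gamal, Gohari, and Nair [12, Prop. 1], recently adapted to two relays by Gündüz, Liu, and Liu [14]. For one relay it has the form of the compress-and-forward rate, except that the test channel may depend on the source symbol.

A general formula for the relay channel was proposed in [15], and a counterexample to it was given in [16].

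We close the gap in (c) for a class of BSPR networks. To our knowledge, this is the first exact capacity below the cut-set bound for a discrete relay network in which every receiver has its own independent noise.

The converse starts from the auxiliary variable of [12]. It also uses the conditioning on source symbols familiar from the CEO problem [17], [18], and the revealing of random positions as in [19]. The main new step rests on a freedom of the kind used by Sato [20]. The destination sees the core's observations and the other relays' messages, but never the other relays' observations. We may therefore couple the core's noise to those observations in any way that leaves the destination's view unchanged. A coupling driven by prediction errors produces the term that makes the bound tight.

### A. Main Results

The results concern networks that have a core in the sense of Definition 1.

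- Theorem 1 gives the capacity when one core relay has a sufficiently clean first hop. For every $K\ge3$, it covers a nonempty open set of values of the $2K$ cross-over probabilities.
- Theorem 2 gives the capacity for any sufficiently reliable core, provided that there is only one other relay, or that the other relays have sufficiently noisy first hops.
- Corollary 1 shows that, in these networks, the cut-set bound is loose and the schemes of [1] are suboptimal.
- Corollary 2 gives a closed form for the binary symmetric primitive relay channel with a sufficiently clean direct link. Corollary 3 applies Theorem 2 to large networks with identical first hops.

The thresholds are positive, but we do not compute them. The fully symmetrical network is not covered.

## II. Channel Model and Notation

We write bits as $\pm1$. The source sends $U$. Relay $i\in\{1,\dots,K\}$ receives $V_i$ and sends $X_i$, and the destination receives $Y_1,\dots,Y_K$, where
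$$V_i=UZ_i,\qquad Y_i=X_iE_i .$$
The noises are independent across links and over time, with
$$\Pr\{Z_i=-1\}=p_{s,i}\in(0,\tfrac12),\qquad \Pr\{E_i=-1\}=p_{i,d}\in[0,\tfrac12).$$
Let $C_i=1-H(p_{i,d})$, where $H(\cdot)$ is the binary entropy function, and let $p*q=p(1-q)+q(1-p)$.

Bold letters denote sequences of length $n$. Codes and the capacity $C$ are defined as in [1], with vanishing average error probability. The relay functions are arbitrary and may depend on the codebook. Our converse even allows $\boldsymbol X_i$ to depend on all of $\boldsymbol V_i$.

We write $Q$ for the single-letter law of the network with uniform $U$. Single-letter quantities are evaluated under $Q$ unless stated otherwise.

**Definition 1.** Split the relays into nonempty sets $\mathcal A$ and $\mathcal B$. We call $\mathcal A$ a *core* if
$$\sum_{i\in\mathcal S}C_i\ge H(V_{\mathcal S}|V_{\mathcal A\setminus\mathcal S})\quad\text{for all }\mathcal S\subseteq\mathcal A,\tag{1}$$
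$$C_i<H(p_{s,i})\quad\text{for all }i\in\mathcal B.\tag{2}$$
We write $A=V_{\mathcal A}$ for the core's observation and $N=Z_{\mathcal A}$ for its noise.

Condition (1) is the Slepian–Wolf condition. Under (2), a relay in $\mathcal B$ could not deliver its observation even to a destination that knew the codeword.

## III. Upper Bounds to Capacity

The cut-set bound is
$$C\le R_{\rm cs}\triangleq\min_{\mathcal S\subseteq\{1,\dots,K\}}\Big\{I(U;V_{\mathcal S^c})+\sum_{i\in\mathcal S}C_i\Big\}.\tag{3}$$
The bound in [1] consists of two of these terms. Our converse begins instead with a multi-letter bound.

**Lemma 1.** *For every code and every $\mathcal T\subseteq\mathcal B$,*
$$I(\boldsymbol U;\boldsymbol Y_1,\dots,\boldsymbol Y_K)\le I(\boldsymbol U;\boldsymbol A,\boldsymbol Y_{\mathcal T})+\sum_{i\in\mathcal B\setminus\mathcal T}\big[nC_i-I(\boldsymbol V_i;\boldsymbol Y_i|\boldsymbol U)\big].$$

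*Proof:* Replacing $\boldsymbol Y_{\mathcal A}$ by $\boldsymbol A$ cannot decrease the left side. The paths are independent given $\boldsymbol U$, so removing $\boldsymbol Y_i$ loses at most
$$I(\boldsymbol U;\boldsymbol Y_i)=I(\boldsymbol V_i;\boldsymbol Y_i)-I(\boldsymbol V_i;\boldsymbol Y_i|\boldsymbol U).$$
Finally, $I(\boldsymbol V_i;\boldsymbol Y_i)\le nC_i$. ∎

## IV. A Lower Bound to Capacity

For $i\in\mathcal B$, let $\hat V_i$ be the output of a binary symmetric test channel with input $V_i$ and cross-over probability $d_i\in[0,\frac12]$. Define
$$R_{\mathcal T}(\bar d)=I(U;A,\hat V_{\mathcal T})+\sum_{i\in\mathcal B\setminus\mathcal T}\big[C_i-H(p_{s,i}*d_i)+H(d_i)\big],$$
$$R_{\rm cf}=\max_{\bar d}\ \min_{\mathcal T\subseteq\mathcal B}R_{\mathcal T}(\bar d).\tag{4}$$

**Lemma 2.** *If (1) holds, then $C\ge R_{\rm cf}$.*

*Proof:* Channel codes turn the second hop into bit pipes of rates arbitrarily close to $C_i$. By [4] and [5, Thm. 1], for any independent test channels $V_i\to\hat V_i$, every rate below
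$$\min_{\mathcal S\subseteq\{1,\dots,K\}}\Big\{I(U;\hat V_{\mathcal S^c})+\sum_{i\in\mathcal S}\big[C_i-I(V_i;\hat V_i|U)\big]\Big\}\tag{5}$$
is achievable. Take $\hat V_i=V_i$ on $\mathcal A$. The term for $\mathcal S$ exceeds the term for $\mathcal S\cap\mathcal B$ by
$$\sum_{i\in\mathcal S\cap\mathcal A}C_i-H(V_{\mathcal S\cap\mathcal A}|\hat V_{\mathcal S^c}),$$
which is nonnegative by (1). Hence (5) equals $\min_{\mathcal T}R_{\mathcal T}(\bar d)$. ∎

## V. Capacity Results

### A. Networks with One Clean Relay

**Theorem 1.** *Fix a partition $\mathcal A,\mathcal B$ with $1\in\mathcal A$. Fix $p_{s,2},\dots,p_{s,K}$, and fix link capacities $(C_i)_{i\in\mathcal B}$ satisfying (2). There is a $p_0>0$ such that*
$$C=R_{\rm cf}$$
*whenever $0<p_{s,1}<p_0$ and (1) holds. One $p_0$ serves for any compact set of the fixed parameters.*

*Proof:* See Section VI. ∎

For $K\ge3$, take $\mathcal A=\{1,2\}$ with $p_{1,d}$ and $p_{2,d}$ small and positive. Then (1) holds strictly, so the theorem covers an open set of networks in which every link is noisy.

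### B. Networks with a Large Core

**Theorem 2.** *Fix the relays in $\mathcal B$, satisfying (2). Suppose that one of the following holds:*

1. *$|\mathcal B|=1$;*
2. *$p_{s,i}\ge p^*$ for all $i\in\mathcal B$, where $p^*<\frac12$ is a threshold depending only on $(C_i)_{i\in\mathcal B}$.*

*Then there is an $\epsilon_0>0$, depending only on the relays in $\mathcal B$, such that $C=R_{\rm cf}$ for every core $\mathcal A$ with*
$$\prod_{i\in\mathcal A}2\sqrt{p_{s,i}(1-p_{s,i})}\le\epsilon_0 .\tag{6}$$

*Proof:* See Section VI. ∎

### C. Consequences

The following corollaries are proved in Appendix D.

**Corollary 1.** *The thresholds in Theorems 1 and 2 can be chosen so that every maximizer of (4) satisfies $0<d_i<p_{i,d}$ and*
$$C=I(U;A,\hat V_{\mathcal B})<R_{\rm cs}.$$
*Moreover, $C$ strictly exceeds the rate of forwarding relays, and the rate of every scheme in which some relay decodes the message.*

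So the capacity is the forwarding rate of a network with cleaner second hops: cross-over probability $0$ on the core and $d_i$ elsewhere.

With $K=2$ and $p_{1,d}=0$, the destination effectively observes $V_1$. This is the primitive relay channel with independent binary symmetric noises.

**Corollary 2.** *Let $K=2$ and $p_{1,d}=0$, and fix $p_{s,2}$ and $0<C_2<H(p_{s,2})$. For all sufficiently small $p_{s,1}>0$,*
$$C=1+H(p_{s,1}*p_{s,2}*d)-H(p_{s,1})-H(p_{s,2}*d),$$
*where $d\in(0,\frac12)$ is the solution of $H(p_{s,1}*p_{s,2}*d)-H(d)=C_2$.*

**Corollary 3.** *Let all first hops have cross-over probability $p_s$. Let a fixed number $m$ of second hops have cross-over probability $p_d'$, and the other $K-m$ have $p_d$, where*
$$H(p_s)+H(p_d)<1<H(p_s)+H(p_d').$$
*Suppose that $m=1$, or that $p_s\ge p^*(m,p_d')$ as in Theorem 2. Then $C=R_{\rm cf}$ for all sufficiently large $K$.*

## VI. The Converse

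### A. Conventions

In this section and in Appendices A–C, information is measured in nats. Put $\rho_i=1-2p_{s,i}$ and
$$\Lambda=\frac{Q(A|-U)}{Q(A|U)},\qquad \epsilon=\mathbb E\frac{\Lambda}{1+\Lambda},\qquad \varphi(z)=\mathbb E\ln(1+z\Lambda).$$
The ratio $\Lambda$ is a function of $N$.

In Theorem 1, $\epsilon$ lies between two constant multiples of $p_{s,1}$. In Theorem 2, $2\epsilon\le\mathbb E\sqrt\Lambda$, which is the product in (6). It therefore suffices to treat small $\epsilon$.

The letter $c$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, depend only on the parameters fixed in the theorem, uniformly on compact sets. They never depend on $\epsilon$, $n$, or the code.

The symmetry $\mathbb E[\Lambda g(\Lambda)]=\mathbb E\,g(1/\Lambda)$ gives
$$\mathbb E\frac{\Lambda^2}{(1+\Lambda)^2}=\mathbb E\frac{\Lambda}{(1+\Lambda)^2}=\frac\epsilon2.\tag{7}$$
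On compact subsets of $(0,\infty)$, each derivative of $\varphi$ is $O(\epsilon)$.

The output of any channel with input $V_i$ can be summarized by the number $x\in[-1,1]$ for which its likelihood is proportional to $1+xv$. The law $m_i$ of $x$ under uniform input has mean zero. Given $U=u$, the law of $x$ is $(1+\rho_iux)\,m_i(dx)$. A binary symmetric test channel has $x=\pm(1-2d_i)$.

Let
$$\Psi(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}$$
be the divergence from uniform of a $\pm1$ variable with mean $x$. Then
$$I(V_i;x|U)=\int r_i\,dm_i,\qquad r_i(x)\triangleq\Psi(x)-\Psi(\rho_ix).$$
The function $r_i$ increases strictly on $[0,1]$, from $0$ to $H(p_{s,i})$.

Let $S$ consist of $A$ and binary symmetric test outputs of some other relays, and let $\vartheta=\mathbb E[U|S]$. Then
$$I(U;x|S)=I(U;x)-I(S;x)=\int\sum_{k\ge1}\frac{\mathbb E[1-\vartheta^{2k}]\,(\rho_ix)^{2k}}{2k(2k-1)}\,dm_i.\tag{8}$$
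The sequence $\mathbb E[1-\vartheta^{2k}]/k$ is nonincreasing. The likelihood ratios of $S$ and $A$ differ by a bounded factor, so (7) gives
$$c\epsilon\le\mathbb E[1-\vartheta^2]=O(\epsilon).$$

### B. The Optimal Test Channels

Fix a maximizer of (4), and put $\gamma_i=1-2d_i$.

**Lemma 3.** *For small $\epsilon$, we have $r_i(\gamma_i)=C_i+O(\epsilon)$, so $\gamma_i$ stays in a compact subset of $(0,1)$. There are weights $\beta_{\mathcal T}\ge0$ that sum to one, are supported on sets with $R_{\mathcal T}=R_{\rm cf}$, and satisfy*
$$\sum_{\mathcal T}\beta_{\mathcal T}\nabla R_{\mathcal T}=0,\qquad \lambda_i\triangleq\sum_{\mathcal T\not\ni i}\beta_{\mathcal T}=O(\epsilon),\qquad\beta_{\mathcal B}\ge\tfrac12 .$$

*Proof:* By (8), $I(U;\hat V_i|S)$ is strictly increasing in $\gamma_i$, and both it and its derivative are $O(\epsilon)$. The choice $\bar\gamma=0$ shows that $R_{\rm cf}\ge I(U;A)$. Taking $\mathcal T=\mathcal B\setminus\{i\}$ then gives $r_i(\gamma_i)\le C_i+O(\epsilon)$.

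Suppose that $C_i-r_i(\gamma_i)$ exceeded a large multiple of $\epsilon$. Then $R_{\mathcal T}>R_{\mathcal T\cup\{i\}}$ for all $\mathcal T\not\ni i$, so every minimizing set would contain $i$. Increasing $\gamma_i$ slightly would increase the minimum, a contradiction.

The maximizer is thus interior, and the weights are its Karush–Kuhn–Tucker multipliers. Stationarity in $\gamma_i$ gives $\lambda_ir_i'(\gamma_i)=O(\epsilon)$. Finally, $1-\beta_{\mathcal B}\le\sum_i\lambda_i$. ∎

Define
$$G=\sum_{\mathcal T}\beta_{\mathcal T}H(U|A,\hat V_{\mathcal T})+\sum_i\lambda_ir_i(\gamma_i)=\ln2+\sum_i\lambda_iC_i-R_{\rm cf}.\tag{9}$$
We measure the distance from the optimal test channels by
$$\delta(\bar x)^2=\sum_{i\in\mathcal B}(|x_i|-\gamma_i)^2.$$

### C. Revealing Positions

Fix a code, a time $t$, and a set $\mathcal P$ of other times. Write $\bar V=V_{\mathcal B}$. Let $\mathcal E$ consist of $\bar V$ at the times in $\mathcal P$ and $U$ at the times outside $\mathcal P\cup\{t\}$.

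Given $\mathcal E$, the channel $U_t\to\bar V_t$ is unchanged, and the sequences $\boldsymbol Y_i$, $i\in\mathcal B$, are outputs of independent channels with inputs $V_{i,t}$. Let $x_i$ summarize $\boldsymbol Y_i$ as above. It does not depend on the data of any other relay. Put
$$b=\mathbb E[U_t|\mathcal E].$$

Now condition on $(\boldsymbol U,\boldsymbol Y_{\mathcal B},\bar V_{\mathcal P})$. The sequences $\boldsymbol V_i$ are still independent, and $Z_{i,t}$ has mean
$$\pi_i=\frac{\rho_i+U_tx_i}{1+\rho_iU_tx_i}.$$
For fixed $U_t$, this is a smooth change of variable with a smooth inverse. The ratio $Q(\bar V_t|-U_t)/Q(\bar V_t|U_t)$ has conditional mean
$$\ell=\prod_{i\in\mathcal B}\ell_i,\qquad \ell_i=\frac{1+\rho_i^2-2\rho_i\pi_i}{1-\rho_i^2}.$$

For a function $g$ of these variables, write
$$\langle g\rangle_s=\sum_{t=1}^n\mathbb E\,g,$$
where $\mathcal P$ contains each time other than $t$ independently with probability $s$.

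We will use a *random order* of the times. Give them independent uniform marks in $[0,1]$, and list them by decreasing mark. If $t$ has mark $s$, each other time comes later than $t$ independently with probability $s$. The chain rule, applied from the last time to the first, gives
$$I(\boldsymbol V_i;\boldsymbol Y_i|\boldsymbol U)=\int_0^1\langle\varrho_i(\pi_i)\rangle_s\,ds,\tag{10}$$
where $\varrho_i(\pi)$ is the divergence of the $\pm1$ law with mean $\pi$ from the one with mean $\rho_i$.

Let $M(s)=\langle\ell^2\rangle_s$. For $s<s'$, couple the revealed sets so that they are nested, and use primes for the larger set. Given the coarser information, the $\pi_i'$ are independent with means $\pi_i$. The conditional variance of $\ell'$ is therefore at least $\sum_i\operatorname{Var}(\ell_i')\prod_{j\ne i}\ell_j^2$. Hence $M$ is nondecreasing, and
$$\sum_t\mathbb E\|\bar\pi'-\bar\pi\|^2=O\big(M(s')-M(s)\big).\tag{11}$$

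Two nonnegative quantities measure the structure of the code:
$$\Delta=D(P_{\boldsymbol A}\|Q_A^n),\qquad \Theta=\frac1\epsilon\int_0^\epsilon\big[M(\tfrac12)-M(s)\big]\,ds .$$

### D. A Corrected Loss Function

Identify a law $q$ on $\{\pm1\}$ with the number $q(1)$, and put
$$\phi(u,q)=\varphi\big(q(-u)/q(u)\big).$$
This is the expected logarithmic loss, when $u$ is sent, of a decoder that sees $A$ and uses the prior $q$. The average $\sum_uq(u)\phi(u,q')$ is least at $q'=q$. Consequently
$$\partial_q\phi(u,q)=\frac{u\,h(q)}{q(u)}\tag{12}$$
for a function $h$, which is $O(\epsilon)$ on compact subsets of $(0,1)$.

Let $\mathcal T\subseteq\mathcal B$ be nonempty. For a law $\nu$ of $V_{\mathcal T}$, put $q_\nu(u)=\sum_v\nu(v)Q(u|v)$. This is bounded away from $0$ and $1$. Let
$$\nu_{\bar x}(v)\propto Q(v)\prod_{i\in\mathcal T}(1+x_iv_i),$$
and let $\mathcal N$ be the finite set of laws $\nu_{\bar x}$ with $x_i=\pm\gamma_i$. Its points are at least $c$ apart.

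Choose a smooth function $\chi$ that equals one near zero and vanishes outside a ball of radius less than half that separation. Define
$$a(\nu)=\sum_{\nu^*\in\mathcal N}\chi(\nu-\nu^*)\,h(q_{\nu^*})\,(q_\nu-q_{\nu^*}),$$
$$f_{\mathcal T}(u,\nu)=\phi(u,q_\nu)-\frac{u\,a(\nu)}{q_\nu(u)} .$$
The correction term has mean zero when $u\sim q_\nu$. By (12), both $a$ and $\nabla_\nu f_{\mathcal T}$ vanish on $\mathcal N$. All first and second derivatives of $a$ and $f_{\mathcal T}$ are $O(\epsilon)$, so
$$|a(\nu)|+\|\nabla_\nu f_{\mathcal T}(u,\nu)\|=O(\epsilon)\operatorname{dist}(\nu,\mathcal N).\tag{13}$$
Inside $\langle\cdot\rangle_s$, the symbol $f_{\mathcal T}$ means $f_{\mathcal T}(U_t,\nu_{\bar x})$. We set $f_\emptyset=\varphi(1)=H(U|A)$.

### E. Three Estimates

The following lemmas hold for small $\epsilon$, under the hypotheses of either the first or the second theorem.

**Lemma 4.** *There is a function $F(u,\bar x)\le\sum_{\mathcal T}\beta_{\mathcal T}f_{\mathcal T}+\sum_i\lambda_i\varrho_i(\pi_i)$ whose first and second derivatives are $O(\epsilon)$, such that for every $s$,*
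$$\langle F\rangle_s\ge nG+c\epsilon\langle\delta^2\rangle_s-O(\epsilon)\langle b^2\rangle_s .$$

*Proof:* See Appendix A. ∎

**Lemma 5.** *Let $\sigma=\int_0^1\langle\delta^2\rangle_s\,ds$. For every $\mathcal T\subseteq\mathcal B$,*
$$I(\boldsymbol U;\boldsymbol A,\boldsymbol Y_{\mathcal T})\le n\ln2-\int_0^1\langle f_{\mathcal T}\rangle_s\,ds+O(\epsilon^2)\,\sigma .$$
*For $\mathcal T=\mathcal B$, the right side may be decreased by $c\Delta+c\epsilon\Theta$.*

*Proof:* See Appendix B. ∎

**Lemma 6.** *Fix $\tau\in(0,\frac14]$. If $\epsilon$ is small enough in terms of $\tau$, then*
$$\int_\tau^1\langle b^2\rangle_s\,ds=O(\Delta),$$
*with a constant independent of $\tau$.*

*Proof:* See Appendix C. ∎

*Remark 1.* Lemma 6 cannot reach $s=0$, because in a good code the other symbols determine $U_t$. The term $\epsilon\Theta$ in Lemma 5 pays for the missing range $s<\tau$. It is the term produced by the coupling.

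### F. Proof of Theorems 1 and 2

Average Lemma 1 with the weights $\beta_{\mathcal T}$. Applying (10), Lemma 5, and $\beta_{\mathcal B}\ge\frac12$ gives
$$I(\boldsymbol U;\boldsymbol Y_1,\dots,\boldsymbol Y_K)\le n\ln2+n\sum_i\lambda_iC_i-\int_0^1\langle F\rangle_s\,ds-c\Delta-c\epsilon\Theta+O(\epsilon^2)\sigma.\tag{14}$$

Let $\epsilon\le\tau\le\frac14$. For $s<\tau$, we compare $s$ with $s+\tau$. Put $\Xi(s)=M(\frac12)-M(s)$, which is at least $M(s+\tau)-M(s)$. As $\mathcal P$ grows, $\bar\pi$ is a martingale, and $F$ has second derivatives $O(\epsilon)$ in $\bar\pi$. Thus (11) yields
$$\langle F\rangle_s\ge\langle F\rangle_{s+\tau}-O(\epsilon)\,\Xi(s),\qquad \langle\delta^2\rangle_s\le2\langle\delta^2\rangle_{s+\tau}+O(\Xi(s)).$$
Since $\Xi$ is nonincreasing and $\epsilon\le\tau$, we have $\int_0^\tau\Xi(s)\,ds\le\tau\Theta$.

Apply Lemma 4 at $s$ when $s\ge\tau$, and at $s+\tau$ when $s<\tau$. Then apply Lemma 6. The result is
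$$\int_0^1\langle F\rangle_s\,ds\ge nG+c\epsilon\sigma-O(\epsilon)\Delta-O(\epsilon)\,\tau\Theta,\tag{15}$$
with constants independent of $\tau$.

Substitute (15) into (14). First choose $\tau$ small enough that the total coefficient of $\Theta$ is negative. Then choose $\epsilon$ small enough that Lemma 6 applies and the total coefficients of $\sigma$ and $\Delta$ are negative. By (9),
$$I(\boldsymbol U;\boldsymbol Y_1,\dots,\boldsymbol Y_K)\le nR_{\rm cf}$$
for every $n$ and every code. Fano's inequality gives $C\le R_{\rm cf}$, and Lemma 2 gives the reverse inequality. ∎

## VII. Reflection

In the networks of Theorems 1 and 2, the relays outside the core gain nothing from knowing the codebook. Their best strategy is to quantize through a binary symmetric test channel and bin the result. This test channel is strictly less noisy than the relay's own link, which is why forwarding falls short.

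The proof compares two scales. A code may try to help the relays by giving its codewords structure that they can detect, but the gain carries a factor $\epsilon$ and the loss in output entropy does not. A relay may try to save rate by leaving a small ambiguity in its description, but the coupling shows that the ambiguity costs more than it saves.

The core is essential to this argument, because it supplies a memoryless observation that is far more reliable than those of the other relays. We have not determined the capacity when all relays satisfy (2), and in particular not for the symmetrical network outside the decoding regime of [1].

## Appendix A: Proof of Lemma 4

Let $F_0=\sum_{\mathcal T}\beta_{\mathcal T}f_{\mathcal T}+\sum_i\lambda_i\varrho_i$. Condition on $\mathcal E$. The $x_i$ then come from independent channels, described by mean-zero laws $m_i$, and $U_t$ has mean $b$. Let $m_i^*$ be uniform on $\{\pm\gamma_i\}$, and put
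$$m=\prod_im_i,\qquad m^*=\prod_im_i^*,\qquad\sigma_i=\int(|x|-\gamma_i)^2\,dm_i .$$

First suppose that $b=0$. Then $q_{\nu_{\bar x}}$ is the posterior of $U$ given $x_{\mathcal T}$, so the correction in $f_{\mathcal T}$ averages to zero. Thus $\mathbb EF_0$ equals
$$G(m)\triangleq\sum_{\mathcal T}\beta_{\mathcal T}H(U|A,x_{\mathcal T})+\sum_i\lambda_i\int r_i\,dm_i,$$
and $G(m^*)=G$. We show that
$$G(m)\ge G+c\epsilon\sum_i\sigma_i.\tag{16}$$

*1) Changing one test channel.* Keep every relay other than $i$ at $m_j^*$, and write $\rho=\rho_i$ and $\gamma=\gamma_i$. By (8), the change in $G(m)$ is $\int[g_i(x)-g_i(\gamma)]\,dm_i$, where
$$g_i(x)=\sum_{k\ge1}\frac{(1-\rho^{2k})x^{2k}}{2k(2k-1)}(\lambda_i-\mu_k),\qquad \mu_k=\frac{\alpha_k\rho^{2k}}{1-\rho^{2k}} .$$
Here $\alpha_k=\sum_{\mathcal T\ni i}\beta_{\mathcal T}\,\mathbb E[1-\vartheta_{\mathcal T}^{2k}]$ and $\vartheta_{\mathcal T}=\mathbb E[U|A,\hat V_{\mathcal T\setminus\{i\}}]$.

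Both $\alpha_k/k$ and $k\rho^{2k}/(1-\rho^{2k})$ are nonincreasing in $k$, so $\mu_k$ is nonincreasing. Moreover,
$$\mu_1\ge c\epsilon\rho^2,\qquad \frac{\mu_2}{\mu_1}\le\frac{2\rho^2}{1+\rho^2}<1 .$$

For $0<x<1$ we have $g_i'=r_i'\,(\lambda_i-\bar\mu)$. Here $\bar\mu(x)$ is the average of the $\mu_k$ under probability weights $w_k\propto(1-\rho^{2k})x^{2k}/(2k-1)$. Differentiation gives
$$x\bar\mu'(x)=2\sum_{j<k}w_jw_k(k-j)(\mu_k-\mu_j)\le-2w_1w_2(\mu_1-\mu_2).$$
By Lemma 3, $g_i'(\gamma)=0$. Hence $g_i'(x)$ has the sign of $x-\gamma$, and its magnitude is at least $c\epsilon\rho^2|x-\gamma|$ on $[\gamma/2,(1+\gamma)/2]$. Since $g_i$ is even,
$$g_i(x)-g_i(\gamma)\ge c\epsilon\rho_i^2(|x|-\gamma_i)^2\quad\text{on }[-1,1].\tag{17}$$
The constant in (17) is uniform when all $\rho_j\le\frac12$ and $\gamma_i$ lies in a fixed compact subset of $(0,1)$.

*2) Cross terms.* We have $H(U|A,x_{\mathcal T})=\int\mathcal K_{\mathcal T}\,dm$, where
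$$\mathcal K_{\mathcal T}(\bar x)=\frac12\sum_u\Big[\prod_{i\in\mathcal T}(1+\rho_iux_i)\Big]\,\varphi\Big(\prod_{i\in\mathcal T}\frac{1-\rho_iux_i}{1+\rho_iux_i}\Big).$$
Telescope twice. The measure $m-m^*$ is the sum of the single changes treated above and of one term for each pair $i<j$. That term is $(m_i-m_i^*)(m_j-m_j^*)$ times a product of probability measures.

The measure $m_i-m_i^*$ annihilates affine functions. Subtracting the affine interpolant at $\pm\gamma_i$ therefore gives
$$\Big|\int g\,d(m_i-m_i^*)\Big|\le\|g''\|_\infty\sqrt{\sigma_i}$$
for every smooth $g$. So the pair $i<j$ contributes at most
$$\max_{\mathcal T}\|\partial_i^2\partial_j^2\mathcal K_{\mathcal T}\|_\infty\sqrt{\sigma_i\sigma_j}\tag{18}$$
in absolute value. We bound (18) in each case.

In Theorem 1, put $p=p_{s,1}$. Write $\Lambda$ as the factor due to relay 1 times an independent bounded factor $\Lambda'$, which has mean one. Then
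$$\begin{aligned}\varphi(z)&=(1-p)\,\mathbb E\ln\Big(1+\frac{pz\Lambda'}{1-p}\Big)+p\,\mathbb E\ln\Big(1+\frac{(1-p)z\Lambda'}{p}\Big)\\&=\text{const}+pz+p\ln z+O(p^2),\end{aligned}$$
where the remainder is $O(p^2)$ together with its first four derivatives on compact sets. The first three terms contribute to $\mathcal K_{\mathcal T}$ only summands that are affine in all variables but at most one. Thus (18) is $O(\epsilon^2)\sqrt{\sigma_i\sigma_j}$, and (17) gives (16).

In case 1 of Theorem 2, there are no cross terms.

In case 2, take $p^*\ge\frac14$. Since $\mathcal K_{\mathcal T}$ depends on $x_i$ only through $\rho_ix_i$, the bound (18) is at most $c^{-1}\epsilon\rho_i^2\rho_j^2\sqrt{\sigma_i\sigma_j}$, with $c$ depending only on $|\mathcal B|$. As $\rho_i\to0$, the function $r_i$ tends uniformly to $\Psi$. So for $p^*$ near $\frac12$ and small $\epsilon$, Lemma 3 keeps $\gamma_i$ in a compact set determined by $C_i$. Choosing $p^*$ close enough to $\frac12$ makes the cross terms at most half the contribution of (17). This proves (16).

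*3) Smoothing.* For $|\pi|>1-\eta$, replace $\varrho_i(\pi)$ by its second-order Taylor polynomial at the nearer of $\pm(1-\eta)$. This lowers $\varrho_i$, because $\varrho_i''=1/(1-\pi^2)$. The change tends uniformly to zero with $\eta$, and for small $\eta$ it occurs only where $\delta\ge c$.

Let $F$ be the resulting modification of $F_0$. Since $\lambda_i=O(\epsilon)$, a fixed small $\eta$ preserves (16) for $\mathbb EF$, with a smaller $c$. The first and second derivatives of $F$ are $O(\epsilon)$.

*4) A biased input.* For general $b$, the expectation of $F$ changes by $b\,\Gamma(m)$, where
$$\Gamma(m)=\int\frac12\sum_uu\Big[\prod_i(1+\rho_iux_i)\Big]\big[F(u,\bar x)-\varphi(1)\big]\,dm .$$
By symmetry, $\Gamma(m^*)=0$. The integrand and its gradient are $O(\epsilon)$.

Round each $x_i$ to the nearer of $\pm\gamma_i$. This changes $\Gamma$ by $O(\epsilon)\sum_i\sqrt{\sigma_i}$. Because $m_i$ has mean zero, its rounded version is within $O(\sqrt{\sigma_i})$ of $m_i^*$ in total variation. Hence $|\Gamma(m)|=O(\epsilon)\sum_i\sqrt{\sigma_i}$, and
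$$\mathbb E[F|\mathcal E]\ge G+c\epsilon\sum_i\sigma_i-O(\epsilon)b^2 .$$
Finally, $\mathbb E[\delta^2|\mathcal E]\le2\sum_i\sigma_i$. Averaging and summing over $t$ proves the lemma. ∎

## Appendix B: Proof of Lemma 5

For $\mathcal T=\emptyset$, the claim is the channel coding converse. Otherwise, write $J=\boldsymbol Y_{\mathcal T}$ and $f=f_{\mathcal T}$, and in this appendix let $\bar V=V_{\mathcal T}$. Fix any order of the times, and relabel them $1,\dots,n$.

We use the Csiszár sum identity [21]: for arbitrary jointly distributed variables,
$$\sum_tI(\bar V_t;A^{t-1}|S,\bar V_{t+1}^n)=\sum_tI(A_t;\bar V_{t+1}^n|S,A^{t-1}).$$

*1) The coupling.* Put
$$L_t=\frac{Q(\bar V_t|-U_t)}{Q(\bar V_t|U_t)},\qquad \xi(N)=\frac{\Lambda}{1+\Lambda}-\epsilon .$$
Under $Q$, we have $\mathbb E\xi=0$, $|\xi|\le1$, $\mathbb E|\xi|\le2\epsilon$, and $\mathbb E\xi^2\le\epsilon$.

Draw $(\boldsymbol U,\bar{\boldsymbol V},J)$ from its true law. Then generate the core's noise sequentially by
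$$\Pr\{N_t=z\,|\,\boldsymbol U,\bar{\boldsymbol V},J,N^{t-1}\}=Q_N(z)\big[1+\kappa\,\xi(z)\,(L_t-\ell_t^-)\big],\tag{19}$$
where
$$\ell_t^-=\mathbb E[L_t|\boldsymbol U,J,N^{t-1}].$$
Here $\kappa>0$ is a small constant, chosen in particular so that $\kappa|L_t-\ell_t^-|\le1$.

Given $(\boldsymbol U,J,N^{t-1})$, the law of $N_t$ is $Q_N$. Thus $(\boldsymbol U,\boldsymbol A,J)$ also has its true law, and we may compute $I(\boldsymbol U;\boldsymbol A,J)$ under this coupling.

Define
$$\Omega_t=(J,A^{t-1},\bar V_{t+1}^n),\qquad \ell_t^+=\mathbb E[L_t|\Omega_t,\boldsymbol U],$$
$$D_t=\ell_t^+-\ell_t^-,\qquad \mathsf D=\sum_t\mathbb ED_t^2 .$$
Given $(\Omega_t,\boldsymbol U)$, the law of $N_t$ is $Q_N(z)[1+\kappa\xi(z)D_t]$.

*2) An exact expansion.* Define the nonnegative quantities
$$v_t=\mathbb E\,D\big(P_{U_t|\bar V_t,\Omega_t}\,\|\,Q_{U|\bar V}\big),\qquad g_t=I(\bar V_t;\boldsymbol U|\Omega_t,U_t),$$
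$$l_t=I(\bar V_t;A^{t-1}|J,\boldsymbol U,\bar V_{t+1}^n),\qquad e_t=v_t+g_t+l_t .$$
The same letters without a subscript denote sums over $t$. Put $\Delta_V=D(P_{\bar{\boldsymbol V}}\|Q_{\bar V}^n)$.

Telescoping gives
$$H(J,\boldsymbol A)-H(J,\bar{\boldsymbol V})=\sum_t\big[H(A_t|\Omega_t)-H(\bar V_t|\Omega_t)\big].$$
We also have
$$H(J|\boldsymbol U)-H(J|\bar{\boldsymbol V})=nH(\bar V|U)-\sum_t\big[H(\bar V_t|\Omega_t,U_t)-g_t+l_t\big],$$
$$H(\bar V_t|\Omega_t,U_t)-H(\bar V_t|\Omega_t)=H(U|\bar V)-v_t-H(U_t|\Omega_t),$$
$$H(\bar{\boldsymbol V})=nH(\bar V)-\Delta_V .$$
The last two identities hold because $Q(U_t|\bar V_t)$ and $Q(\bar V_t)$ are functions of the relay noises alone.

Substitute these into $I(\boldsymbol U;\boldsymbol A,J)=H(J,\boldsymbol A)-nH(A|U)-H(J|\boldsymbol U)$. We obtain
$$I(\boldsymbol U;\boldsymbol A,J)=n\ln2-\Delta_V-v-g+l+\sum_t\big[H(A_t|\Omega_t)-H(A|U)-H(U_t|\Omega_t)\big].\tag{20}$$
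By the sum identity, and by bounding divergence by $\chi^2$-divergence,
$$l=\sum_t\mathbb E\,D\big(P_{N_t|\Omega_t,\boldsymbol U}\|Q_N\big)\le\kappa^2\epsilon\,\mathsf D.\tag{21}$$

*3) A cross-entropy bound.* Let $q$ and $\nu$ be the laws of $U_t$ and $\bar V_t$ given $\Omega_t$. Put
$$q'=\tfrac12(q+q_\nu),\qquad \hat\ell=\frac{q'(-U_t)}{q'(U_t)} .$$
Then $c\le\hat\ell\le1/c$. Data processing gives $\mathbb ED(q\|q_\nu)\le v_t$, and convexity then gives $\mathbb ED(q\|q')\le v_t/2$.

Bound $H(A_t|\Omega_t)$ by the cross-entropy with $\sum_uq'(u)Q(A_t|u)$. Writing $\Lambda_t$ for $\Lambda$ evaluated at $N_t$, this yields
$$\begin{aligned}H(A_t|\Omega_t)-H(A|U)-H(U_t|\Omega_t)&\le\tfrac12v_t-\mathbb E\ln(1+\hat\ell\Lambda_t)\\&=\tfrac12v_t-\mathbb E\varphi(\hat\ell)-\kappa\,\mathbb E[D_t\psi(\hat\ell)],\end{aligned}\tag{22}$$
where $\psi(z)=\mathbb E_Q[\xi\ln(1+z\Lambda)]$. By (7), on compact subsets of $(0,\infty)$ and for small $\epsilon$,
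$$c\epsilon\le\psi'(z)=\mathbb E_Q\frac{\Lambda^2}{(1+\Lambda)(1+z\Lambda)}-\epsilon\varphi'(z)=O(\epsilon).\tag{23}$$

*4) Comparing posteriors.* Consider the following four laws of $\bar V_t$:

- the law proportional to $\nu(\cdot)Q(U_t|\cdot)$;
- its law given $(\Omega_t,U_t)$;
- its law given $(\Omega_t,\boldsymbol U)$;
- its law given $(J,\boldsymbol U,\bar V_{t+1}^n)$.

By Pinsker's inequality, the mean square distances between consecutive laws are at most $2v_t$, $2g_t$, and $2l_t$, respectively.

Dividing a law by $Q(U_t|\cdot)$ and normalizing is a Lipschitz map. It sends the first law to $\nu$. It sends the last to $\nu_{\bar x}$, where $\bar x$ is defined as in Section VI-C with $\mathcal P=\{t+1,\dots,n\}$.

The mean of $L_t$ is $q_\nu(-U_t)/q_\nu(U_t)$ under the first law, and $\ell_t^+$ under the third. Therefore
$$\mathbb E\|\nu-\nu_{\bar x}\|^2+\mathbb E(q-q_\nu)^2+\mathbb E(\hat\ell-\ell_t^+)^2=O(e_t).\tag{24}$$

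Since $\mathbb E[D_t\psi(\ell_t^-)]=0$, (23) and (24) give
$$\begin{aligned}\mathbb E[D_t\psi(\hat\ell)]&=\mathbb E\big[D_t(\psi(\ell_t^+)-\psi(\ell_t^-))\big]+\mathbb E\big[D_t(\psi(\hat\ell)-\psi(\ell_t^+))\big]\\&\ge c\epsilon\,\mathbb ED_t^2-O(\epsilon)e_t .\end{aligned}\tag{25}$$

Next, $\mathbb E[\varphi(\hat\ell)|\Omega_t]=\sum_uq(u)\phi(u,q')$. By (12), the function $z\mapsto\sum_uq(u)\phi(u,z)$ has derivative $h(z)(q-z)/(z(1-z))$. Replacing $q'$ by $q_\nu$ thus changes it by $O(\epsilon)(q-q_\nu)^2$. Also,
$$\sum_uq(u)\big[\phi(u,q_\nu)-f(u,\nu)\big]=a(\nu)\,\frac{q-q_\nu}{q_\nu(1-q_\nu)} .$$
We have $\operatorname{dist}(\nu_{\bar x},\mathcal N)=O(\delta(\bar x))$. Use (13) to bound $a(\nu)$ and to replace $f(U_t,\nu)$ by $f(U_t,\nu_{\bar x})$. With (24) and the Cauchy–Schwarz inequality, this gives
$$\mathbb E\varphi(\hat\ell)\ge\mathbb Ef(U_t,\nu_{\bar x})-O(\epsilon)\Big(e_t+\sqrt{e_t\,\mathbb E\delta^2}\Big).\tag{26}$$

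Insert (22), (25), and (26) into (20). Note that
$$-\tfrac12v-g+l\le-\tfrac12e+\tfrac32l,\qquad O(\epsilon)\sqrt{e_t\,\mathbb E\delta^2}\le\tfrac18e_t+O(\epsilon^2)\,\mathbb E\delta^2 .$$
By (21), $\frac32l$ is at most $\frac32\kappa^2\epsilon\mathsf D$, whereas (25) contributes $-c\kappa\epsilon\mathsf D$. Fix $\kappa$ small enough that the latter dominates. For small $\epsilon$, we obtain
$$I(\boldsymbol U;\boldsymbol A,J)\le n\ln2-\sum_t\mathbb Ef-\Delta_V-\tfrac14e-c\epsilon\mathsf D+O(\epsilon^2)\sum_t\mathbb E\delta^2.\tag{27}$$
Averaging over the random order proves the first assertion.

For the second, take $\mathcal T=\mathcal B$. It remains to show that $\Delta\le\Delta_V+O(e)$, and that the average of $\mathsf D$ is at least $\Theta/2$.

*5) Recovering $\Delta$.* Let $S_t=(A^{t-1},\bar V_{t+1}^n)$. Telescoping and data processing give
$$\begin{aligned}\Delta-\Delta_V&=\sum_t\mathbb E\big[D(P_{A_t|S_t}\|Q_A)-D(P_{\bar V_t|S_t}\|Q_{\bar V})\big]\\&\le\sum_t\mathbb E\big[D(P_{U_t|S_t}\|Q_U)+D(P_{N_t|U_t,S_t}\|Q_N)\big].\end{aligned}$$
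By convexity and (21), the terms involving $N_t$ sum to at most $l$.

For the other terms, put $j_t=I(\bar V_t;S_t|U_t)$. We have $j_t\le I(\bar V_t;A^{t-1}|\boldsymbol U,\bar V_{t+1}^n)$. The sum identity, convexity, and (21) then give $\sum_tj_t\le l$.

By convexity and Pinsker's inequality, the joint law of $(U_t,\bar V_t)$ given $S_t$ is within mean square distance $2v_t$ of $P(\bar v|S_t)Q(u|\bar v)$. It is also within mean square distance $2j_t$ of
$$P(u|S_t)Q(\bar v|u)=2P(u|S_t)Q(\bar v)Q(u|\bar v).$$
Fix $\bar v$ and divide by $Q(u|\bar v)$. Both $P(1|S_t)$ and $P(-1|S_t)$ are then within mean square distance $O(v_t+j_t)$ of $P(\bar v|S_t)/(2Q(\bar v))$. Hence
$$\mathbb ED(P_{U_t|S_t}\|Q_U)\le\mathbb E\big(P(1|S_t)-P(-1|S_t)\big)^2=O(v_t+j_t).$$
This proves $\Delta\le\Delta_V+O(e)$.

*6) Recovering $\Theta$.* The law (19) is at least $Q_N(z)(1-|\xi(z)|)$, which has total mass at least $1-2\epsilon$. So $N_t$ can be generated as follows. With probability $1-2\epsilon$, draw it from a fixed law. Otherwise, draw it from a law determined by $(\boldsymbol U,J,N^{t-1},\bar V_t)$.

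Thus $N^{t-1}$ is a function of $(\boldsymbol U,J)$, of independent randomness, and of $\bar V$ on a random subset of the past. Each past time belongs to this subset independently with probability $2\epsilon$. On the other side, $\ell_t^+$ is conditioned on $\bar V$ at all later times.

Condition on the mark $s$ of $t$. The later times have density $s$, and the subset of the past has density $2\epsilon(1-s)$. By Jensen's inequality, the average of
$$\mathbb ED_t^2=\mathbb E(\ell_t^+)^2-\mathbb E(\ell_t^-)^2$$
is at least the $t$th summand of $M(s)-M(2\epsilon(1-s))$. It is also nonnegative, so we may keep only $s\ge\frac12$. The average of $\mathsf D$ is therefore at least
$$\int_{1/2}^1\big[M(\tfrac12)-M(2\epsilon(1-s))\big]\,ds=\frac\Theta2 .$$
Together with (27), this completes the proof. ∎

## Appendix C: Proof of Lemma 6

Here all variables have their true joint law. Let $O^{(s)}$ be the output of the memoryless channel that shows $\bar V$ with probability $s$ and $U$ otherwise, together with a flag saying which. Let $\Delta(s)$ be the divergence of $\boldsymbol O^{(s)}$ from its law under independent uniform inputs.

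The channel $U\to\bar V$ is a degraded erasure channel, with erasure probability
$$\theta=\sum_{\bar v}\min_uQ(\bar v|u)>0.$$
An input with mean $b$ therefore produces an output whose divergence from $Q_{\bar V}$ is at most $(1-\theta)\Psi(b)$. Differentiating in $s$ and using the chain rule gives
$$-\Delta'(s)\ge\theta\,\langle\Psi(b)\rangle_s\ge\tfrac\theta2\langle b^2\rangle_s .$$
Hence $\int_\tau^1\langle b^2\rangle_s\,ds\le2\Delta(\tau)/\theta$. It remains to show that $\Delta(\tau)\le\Delta$.

For a single input with mean $b$, the divergence of $O^{(\tau)}$ is at most $(1-\tau\theta)\Psi(b)$. Sampling from $Q(\cdot|A)$ turns $A$ into the output of a binary symmetric channel with cross-over probability $\epsilon$. So the divergence of $A$ is at least $\Psi((1-2\epsilon)b)$.

The function $\Psi(b)/b^2$ is continuous and positive on $[-1,1]$. Thus, for $\epsilon$ small in terms of $\tau$,
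$$\Psi((1-2\epsilon)b)\ge(1-\tau\theta)\Psi(b)\quad\text{for all }b.$$
Finally, telescoping writes $\Delta-\Delta(\tau)$ as a sum over $t$ of expected differences between these two single-letter divergences. The $t$th input law is that of $U_t$ given the earlier values of $A$ and the later values of $O^{(\tau)}$. Every term is nonnegative. ∎

## Appendix D: Proofs of the Corollaries

*Corollary 1.* Since $\beta_{\mathcal B}>0$, Lemma 3 gives $C=R_{\mathcal B}=I(U;A,\hat V_{\mathcal B})$, with $0<d_i<\frac12$.

The choice $d_i=p_{i,d}$ would give
$$r_i=C_i-[1-H(p_{s,i}*p_{i,d})],$$
which is below $C_i$ by a fixed amount. By Lemma 3, the maximizer therefore has $d_i<p_{i,d}$ for small $\epsilon$. Forwarding achieves at most $I(U;A,\hat V_{\mathcal B})$ evaluated at $d_i=p_{i,d}$, which is strictly smaller than $C$ by (8).

A scheme in which relay $i$ decodes has rate at most $I(U;V_i)$. This is at most $I(U;A)$ for $i\in\mathcal A$, and also for $i\in\mathcal B$ once $\epsilon$ is small. Moreover, $I(U;A)<C$.

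Every term of (5) is at least $C$, and each is strictly below the corresponding term of (3). Indeed, if $\mathcal S$ meets $\mathcal B$, some $I(V_i;\hat V_i|U)$ is positive. Otherwise $I(U;\hat V_{\mathcal S^c})<I(U;V_{\mathcal S^c})$, because $d_i>0$ on $\mathcal B$. Hence $C<R_{\rm cs}$. ∎

*Corollary 2.* Take $\mathcal A=\{1\}$. Condition (1) holds because $C_1=1$, so Theorem 1 applies. Stationarity in Lemma 3 forces $\beta_\emptyset>0$, so $C=R_\emptyset=R_{\{2\}}$. The second equality is the stated equation for $d$, and $R_{\{2\}}$ is the stated rate. ∎

*Corollary 3.* Let $\mathcal A$ be the $K-m$ relays with second hop $p_d$, and put $\eta=1-H(p_d)-H(p_s)>0$. Condition (1) reads
$$|\mathcal S|\,\eta\ge I(U;V_{\mathcal S}|V_{\mathcal A\setminus\mathcal S}).$$
This holds whenever $|\mathcal S|\ge1/\eta$. For smaller nonempty $\mathcal S$, the right side is at most $H(U|V_{\mathcal A\setminus\mathcal S})$, which tends to zero as $K$ grows. The product in (6) also tends to zero, so Theorem 2 applies. ∎
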